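# How Much Intracluster Dependence Separates the Population and Individual AUCs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When cluster sizes are noninformative, the population and individual AUCs can differ only if a control and a case from the same cluster are dependent. We determine how much dependence is needed. For every pair of values of the two AUCs we find the least possible mutual information, and we show that it is attained when the marginals are shifted uniform distributions. We also find the largest gap between the AUCs allowed by any $f$-divergence from independence. In terms of the maximal correlation $\rho$, the largest gap is asymptotic to $\pi^{-1}\rho\log(1/\rho)$, so the linear relation seen in the binormal model fails in general.

keywords: AUC, clustered data, Simpson's paradox, mutual information, maximal correlation

## 1 Introduction

With clustered data, a marker has two AUCs. The individual, or personalized, AUC $\theta_{11}$ compares a control and a case from the same cluster. The population AUC $\theta_{12}$, estimated in [13], compares a control and a case from different clusters. Michael and Tian [12] show that the two can be far apart, and that for constant cluster sizes

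$$\tfrac12\theta_{11}^2\le\theta_{12}\le1-\tfrac12(1-\theta_{11})^2. \tag{1}$$

The distributions that nearly attain (1) are extreme: the control value determines the case value. In the binormal model of [12], by contrast, the gap between the AUCs is governed by the intracluster correlation and vanishes linearly with it. Since dependence within clusters is often modest, we ask what replaces the binormal calculation when no model is assumed. How much dependence does a given pair $(\theta_{12},\theta_{11})$ require?

The contrast between paired and unpaired comparisons goes back at least to [7]. [10] gives the range of the paired probability when the marginals are known and the dependence is unrestricted. [11] shows that the usual notions of positive dependence do not make the unpaired probability a lower bound for it. [9] bounds the error of treating two ordinal variables as independent, for a general kernel. For the AUC kernel, its bound for arbitrary copulas tends to the total variation distance from independence as the number of grades grows. Closest to our main result is [3], which finds the least dependent joint law with given marginals in the case $\theta_{11}=1$. For other values the general form of the minimizer follows from [5], but in terms of two unknown functions. We find these functions and then optimize over the marginals as well.

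Section 2.3 gives the exact answer for mutual information, Section 2.4 treats other divergences, and Section 2.5 treats maximal correlation. Section 2.6 gives a necessary condition for Simpson's paradox, and Section 3 gives numerical values. The longer proofs follow the references.

## 2 Main

### 2.1 Setting and Notation

A random cluster contains $M\ge1$ control and $N\ge1$ case observations. Select one control $X$ and one case $Y$ from it, uniformly and independently. Let $Q$ be the law of $(X,Y)$, let $F$ and $G$ be its marginals, and let $Q_\perp=F\otimes G$, with expectation $E_\perp$.

We assume that the sizes are noninformative, meaning $E(M\mid X)=EM$ and $E(N\mid Y)=EN$. This holds when $M$ and $N$ are constant. With $\psi(x,y)=1\{x<y\}+\frac121\{x=y\}$, the two AUCs of [12] are then

$$\theta_{11}=E_Q\,\psi(X,Y),\qquad\theta_{12}=E_\perp\psi(X,Y).$$

Without this assumption, our results hold for the version of the population AUC that weights clusters equally, written $\theta_{12}'$ in [12]. Every bivariate law $Q$ can occur, already with $M=N=1$. Negating the marker sends $(\theta_{12},\theta_{11})$ to $(1-\theta_{12},1-\theta_{11})$; we call this *reflection*.

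We use the following measures of dependence.

1. The mutual information is $I=\mathrm{KL}(Q\|Q_\perp)$, in nats. On the scale of a correlation it is $\rho_I=(1-e^{-2I})^{1/2}$ [8].
2. For convex $\phi$ with $\phi(1)=0$, the divergence from independence is $I_\phi(Q\|Q_\perp)=E_\perp\phi(dQ/dQ_\perp)$, with the usual convention for a singular part.
3. The maximal correlation is $\rho_{\max}=\sup_{u,v}\operatorname{Corr}(u(X),v(Y))$.

We say that $Q$ is in *standard form* if $F$ and $G$ have densities $f$ and $g$ on $(0,1)$ with $f+g=2$. Any $Q$ can be put in this form. Let $H=(F+G)/2$, and replace each of $X$ and $Y$ by an independent uniform draw from $[H(t-),H(t)]$, where $t$ is its value. The new marginals average to the uniform law, and $H^{-1}$ almost surely recovers the old variables [15]. Strict inequalities are preserved, and ties are either preserved or broken fairly. Hence both AUCs and all three measures are unchanged. If $F$ and $G$ are continuous, this is just a monotone change of scale.

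### 2.2 Examples

*The binormal model.* Let $(X,Y)$ be normal with unit variances, mean difference $\Delta$ and correlation $\rho$. Then $\rho_I=\rho_{\max}=|\rho|$, and by [12],

$$\theta_{12}=\Phi\big(\Delta/\sqrt2\big),\qquad\theta_{11}=\Phi\big(\Delta/\sqrt{2(1-\rho)}\big).$$

To first order in $\rho$, the gap is at most $0.121|\rho|$.

*The rotation model.* Let $X$ be uniform on $(0,1)$, let $S$ be independent of $X$ with law $\nu$ on $(-\frac12,\frac12)$, and set

$$Y=X+\tfrac12-S\pmod 1. \tag{2}$$

Then $F=G$, so $\theta_{12}=\frac12$, while $\theta_{11}=\frac12+ES$. Independence corresponds to $\nu=\mathcal U$, the uniform law on $[-\frac12,\frac12]$. Since $(X,S)\mapsto(X,Y)$ is one-to-one, $I_\phi(Q\|Q_\perp)=I_\phi(\nu\|\mathcal U)$.

### 2.3 Least Mutual Information

We begin with the case of known marginals. Let $\delta=F-G$, so that $\delta(t)$ is the Youden index at threshold $t$. Put

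$$a=\inf\delta\le0,\qquad b=\sup\delta\ge0,\qquad D=\delta(Y).$$

For continuous marginals, $ED=\theta_{12}-\frac12$, and the bounds of [10] read $b\le\theta_{11}\le1+a$.

**Theorem 1.** *Let $F$ and $G$ be continuous. For $c\notin[-b,-a]$ define*

$$\lambda=E\frac1{c+D},\qquad\theta(c)=\frac1{1-e^{-\lambda}}-c,\qquad j(c)=\frac{\lambda}{1-e^{-\lambda}}-1-E\log\{(e^\lambda-1)(c+D)\}.$$

*Every point of $(b,1+a)$ other than $\theta_{12}$ equals $\theta(c)$ for some such $c$. Among laws with marginals $F,G$ and $\theta_{11}=\theta(c)$, the least mutual information is $j(c)$. The unique minimizer has density*

$$\frac{dQ_c}{dQ_\perp}(x,y)=\frac{e^{\lambda1\{x<y\}}}{(e^\lambda-1)(c+\delta(y))}\exp\left(-\int_x^y\frac{dG}{c+\delta}\right).$$

The answer depends on the population ROC curve only through the law of $D$. This was suggested by the factorization theorem for rook polynomials [6], a discrete analogue. When $F=G$ it is the large-deviation rate for a mean of uniform variables, as one would expect from the description of Eulerian numbers in [17]. When $F\ge G$, letting $c\downarrow0$ formally gives the density of [3].

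Now suppose only the two AUCs are known. Let $J(\theta_{12},\theta_{11})$ be the infimum of $I$ over all laws with these AUCs, with $\inf\emptyset=\infty$. Clearly $J(\theta,\theta)=0$. By reflection we may take $\theta_{12}\ge\frac12$, and $\theta_{12}=1$ forces $\theta_{11}=1$. Our main result covers all remaining cases.

**Theorem 2.** *Let $\frac12\le\theta_{12}<1$ and $d=1-\sqrt{2(1-\theta_{12})}$.*

1. *If $d<\theta_{11}<1$ and $\theta_{11}\ne\theta_{12}$, there is a $c\notin[-d,0]$ such that*
$$\theta_{11}=\frac1{1-e^{-\lambda}}-c,\qquad\text{where}\quad\lambda=\frac{1-d}{c+d}+\log\frac{c+d}{c}.$$
*For any such $c$,*
$$J(\theta_{12},\theta_{11})=\frac\lambda{1-e^{-\lambda}}-\log|e^\lambda-1|-(1+c)\log|c+d|+c\log|c|-(1-d). \tag{3}$$
2. *$J(\theta_{12},1)=d-1-\log d$.*
3. *If $\theta_{11}\le d$, then $J(\theta_{12},\theta_{11})=\infty$.*

*Whenever $J$ is finite, it is attained with $X$ uniform on $[0,1]$ and $Y$ uniform on $[d,1+d]$.*

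For $\theta_{12}\ge\frac12$, inequality (1) says exactly that $\theta_{11}\ge d$. The boundary found in [12] is therefore where the required information becomes infinite, and Theorem 2 gives the cost of every point inside it. The same marginals are extremal whether the individual AUC is to be raised or lowered, and by whatever amount.

### 2.4 Other Divergences

If only the gap $\theta_{11}-\theta_{12}$ is specified, the rotation model is extremal for all divergences at once.

**Theorem 3.** *For every $Q$ there is a law $\nu$ on $[-\frac12,\frac12]$ with mean $\theta_{11}-\theta_{12}$ such that*

$$I_\phi(\nu\|\mathcal U)\le I_\phi(Q\|Q_\perp)\quad\text{for every }\phi.$$

*Conversely, every law $\nu$ on $(-\frac12,\frac12)$ arises from some $Q$ with equality for every $\phi$.*

Let $s$ be the 1-periodic function with $s(0)=0$ and $s(t)=\frac12-t$ on $(0,1)$. Its Fourier series is $\sum_{k\ge1}\sin(2\pi kt)/(\pi k)$.

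**Lemma 4.** *Let $Q$ be in standard form and put $S=s(Y-X)$. Then $E_QS=\theta_{11}-\theta_{12}$ and $E_\perp S=0$. For every continuous convex $h$ on $[-\frac12,\frac12]$,*

$$E_\perp h(S)\le\int h\,d\mathcal U.$$

*Proof of Theorem 3.* Take $Q$ in standard form. By Strassen's theorem [16], the convex ordering in Lemma 4 provides a Markov kernel $\kappa$ on $[-\frac12,\frac12]$ that carries the $Q_\perp$-law of $S$ to $\mathcal U$ and satisfies $\int u\,\kappa(z,du)=z$. Taking $\kappa(z,\cdot)$ to be the point mass at $z$ on the exceptional null set, we may assume this for every $z$. Let $\nu$ be the image under $\kappa$ of the $Q$-law of $S$. Its mean is $E_QS$, and the data processing inequality gives the bound. The converse is (2). □

**Corollary 5.** *Let $\beta=\sup_A|Q(A)-Q_\perp(A)|$, and let $\chi^2$ be the chi-squared divergence of $Q$ from $Q_\perp$. Then*

$$|\theta_{11}-\theta_{12}|\le\min\left\{\sqrt{I/6},\ \sqrt{\chi^2/12},\ \beta-\tfrac12\beta^2\right\}.$$

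*The constants $6$ and $12$ are optimal, and the third bound is optimal for each $\beta$.*

For comparison, Pinsker's inequality gives $\sqrt{I/2}$. For weak dependence the first bound is about $0.289\rho_I$, which is $2.4$ times the largest binormal gap.

### 2.5 Maximal Correlation

Although $\rho_I$ and $\rho_{\max}$ agree in the binormal model, they control the gap at different rates. Let $\Gamma(\rho)$ be the supremum of $|\theta_{11}-\theta_{12}|$ over all laws with $\rho_{\max}\le\rho$, and let $\gamma$ be Euler's constant.

**Theorem 6.**

1. *For $0<\rho\le1$,*
$$\Gamma(\rho)\le\frac\rho\pi\left(1+\sum_{k\ge1}\frac1{k\sqrt{1+4\rho^2k^2}}\right). \tag{4}$$
*As $\rho\to0$,*
$$\gamma+o(1)\le\frac{\pi\Gamma(\rho)}{\rho}-\log\frac1\rho\le\gamma+1+o(1).$$
2. *Fix continuous $F$ and $G$, and let $B=\int\sqrt{dF\,dG}$. Over laws with these marginals and $\rho_{\max}\le\rho$, the suprema of $\theta_{11}-\theta_{12}$ and of $\theta_{12}-\theta_{11}$ both equal*
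$$\left(\frac B\pi+o(1)\right)\rho\log\frac1\rho\qquad\text{as }\rho\to0.$$

The logarithm is thus present for every pair of continuous marginals that are not mutually singular. For the marginals of the binormal model, $B=e^{-\Delta^2/8}$. The factor $\pi^{-1}\log$ is the one familiar from triangular truncation of matrices [1], and the upper bound uses a majorant of $s$, as in proofs of the Erdős–Turán inequality.

### 2.6 Relation to Simpson's Paradox

Cornfield's condition [4] says that a confounder must be strongly associated with the observed variables if it is to explain away an association. The next result is a version for the AUC, with the cluster as confounder.

**Proposition 7.** *Suppose $X$ and $Y$ are conditionally independent given a cluster-level variable $Z$, and that the mutual informations $I(Z;X)$ and $I(Z;Y)$ are finite. Then*

$$|\theta_{11}-\theta_{12}|\le\tfrac12\sqrt{I(Z;X)\,I(Z;Y)}.$$

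*If $F=G$, the constant $\frac12$ may be replaced by $\frac1\pi$. Both constants are optimal.*

A reversal therefore requires that the marker carry information about the cluster among controls and also among cases.

## 3 Numerical Illustration

Suppose a marker has population AUC $\theta_{12}>\frac12$. Table 1 gives the dependence needed for it to be uninformative within clusters, $\theta_{11}=\frac12$. The last column is the bound from the standard inequality $I\ge\mathrm{KL}(\mathrm{Bern}(\theta_{11})\|\mathrm{Bern}(\theta_{12}))$, which here reads $\rho_I\ge2\theta_{12}-1$.

| $\theta_{12}$ | least $I$ | least $\rho_I$ | standard bound on $\rho_I$ |
|---|---|---|---|
| 0.60 | 0.06 | 0.34 | 0.20 |
| 0.70 | 0.26 | 0.64 | 0.40 |
| 0.80 | 0.73 | 0.88 | 0.60 |
| 0.85 | 1.32 | 0.96 | 0.70 |
| 0.875 | $\infty$ | 1 | 0.75 |

Table 1: Dependence required for $\theta_{11}=\frac12$, computed from Theorem 2.

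For example, (1) allows a marker with population AUC $0.8$ to be useless within clusters. Theorem 2 shows that this takes as much mutual information as a normal pair with correlation about $0.88$.

## 4 Discussion/Conclusion

When the pairing is unobserved, as with potential outcomes, Theorems 1 and 2 give a sharp sensitivity analysis for $\theta_{11}$. When it is observed, minimizing $J$ over a confidence region for $(\theta_{12},\theta_{11})$, such as that of [12], gives a lower confidence bound for $I$ without density estimation.

We leave three problems open:

1. the second-order term of $\Gamma(\rho)$, whose coefficient Theorem 6 only confines to an interval;
2. the analogue of Theorem 2, with both AUCs specified, for other divergences;
3. sharp bounds that combine dependence with informative cluster sizes.

## Proofs

Except in explicit examples, $Q$ is taken in standard form. Functions on $(0,1)$ are extended periodically where needed.

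**Lemma 8.** *The law of $D$ dominates Lebesgue measure on $[a,b]$.*

*Proof of Lemma 8.* Since $\delta(0)=\delta(1)=0$, the function $\delta$ is Lipschitz on the circle, with $\delta'=f-g$. Let $A$ be a positively oriented arc from a maximizer of $\delta$ to a minimizer. For continuous $h\ge0$,

$$\int_a^bh=\int_Ah(\delta)(g-f)\le\int_0^1h(\delta)\,g=Eh(D).\qquad\square$$

**Lemma 9.** *Let $r$ be a bounded measurable function of constant sign, bounded away from zero. Put $L(t)=\int_0^tr\,dG$, $\lambda=L(1)$, and*

$$q_r(x,y)=\frac{r(y)}{e^\lambda-1}\exp\{L(x)-L(y)+\lambda1\{x<y\}\}.$$

*Then $\int q_r(x,y)\,dG(y)=1$ for every $x$. If $I<\infty$, then*

$$I=\mathrm{KL}(Q\|q_rQ_\perp)+\lambda\theta_{11}+E\log\frac{r(Y)}{e^\lambda-1}-E\{r(Y)D\}. \tag{5}$$

*Proof of Lemma 9.* Splitting the integral at $y=x$ gives

$$\int q_r\,dG=\frac{e^{L(x)}}{e^\lambda-1}\left\{1-e^{-L(x)}+e^\lambda\big(e^{-L(x)}-e^{-\lambda}\big)\right\}=1.$$

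If $I<\infty$, then $Q\ll Q_\perp$, so ties have probability zero and $Q(X<Y)=\theta_{11}$. Since $\log q_r$ is bounded, $I=\mathrm{KL}(Q\|q_rQ_\perp)+E_Q\log q_r$. Finally, by Fubini's theorem,

$$EL(X)-EL(Y)=\int r\,\{(1-F)-(1-G)\}\,dG=-E\{r(Y)D\}.\qquad\square$$

*Proof of Theorem 1.* Take $r=1/(c+\delta)$, so that $q_r$ is the stated density. By Lemma 9, the first marginal of $Q_c$ is $F$. For the second, put $W=(c+\delta)e^L$. Then

$$dW=e^L(dF-dG)+e^L\,dG=e^L\,dF,\qquad W(0)=c,\qquad W(1)=ce^\lambda.$$

Therefore

$$\int q_r(x,y)\,dF(x)=\frac{e^\lambda\{W(y)-c\}+\{ce^\lambda-W(y)\}}{(e^\lambda-1)W(y)}=1.$$

The first term in the numerator is the contribution of $x<y$. Since $\int dG/W=\int e^{-L}dL=1-e^{-\lambda}$,

$$Q_c(X<Y)=\frac{e^\lambda}{e^\lambda-1}\{1-c(1-e^{-\lambda})\}=\theta(c).$$

Also $E\{r(Y)D\}=1-c\lambda$. For any $Q$ with marginals $F,G$ and $I<\infty$, (5) becomes

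$$I=\mathrm{KL}(Q\|Q_c)+j(c)+\lambda\{\theta_{11}-\theta(c)\}.$$

This proves minimality and uniqueness.

It remains to find the range of $\theta(c)$. As $|c|\to\infty$, we have $1/\lambda=c+ED+o(1)$ and $(1-e^{-\lambda})^{-1}=1/\lambda+\frac12+o(1)$. Hence $\theta(c)\to\frac12+ED=\theta_{12}$.

As $c\downarrow-a$, we have $\lambda\to\infty$. This follows from Lemma 8 if $a<b$, and from $\lambda=1/c$ if $a=b=0$. Hence $\theta(c)\to1+a$. Likewise $\lambda\to-\infty$ and $\theta(c)\to b$ as $c\uparrow-b$. The intermediate value theorem completes the proof. □

*Proof of Theorem 2.* For the stated uniform marginals, $a=0$, $b=d$, and $D$ has the law of $\min(U,d)$ with $U$ uniform on $[0,1]$. Its mean is $d-d^2/2=\theta_{12}-\frac12$, so these marginals have the required population AUC.

In this proof, $\lambda$, $\theta(c)$ and $j(c)$ always refer to these marginals. Direct integration gives the stated $\lambda$, and

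$$E\log|c+\min(U,d)|=(1+c)\log|c+d|-c\log|c|-d.$$

Thus $j(c)$ is the right side of (3). We claim that every law with population AUC $\theta_{12}$, whatever its marginals, satisfies

$$I\ge j(c)+\lambda\{\theta_{11}-\theta(c)\}\qquad\text{for all }c\notin[-d,0]. \tag{6}$$

(The quadratic counterpart of this optimization over marginals is the minimization of the Mann–Whitney variance in [2].)

Take such a law with $I<\infty$, and let $D$ and $b$ now refer to it. By Lemma 8, $b-ED=E(b-D)\ge b^2/2$, so $b-b^2/2\ge d-d^2/2$. Since $b,d\in[0,1]$, it follows that $b\ge d$. By Lemma 8 again, Lebesgue measure on $[0,d]$ has a density $p$, with $0\le p\le1$, with respect to the law of $D$.

Given $Y$, let $V=D$ with probability $p(D)$, and let $V=d$ otherwise. Then $V$ has the law of $\min(U,d)$, and in particular $EV=ED$. Put $R=1/(c+V)$. Whenever $V\ne D$ we have $R=1/(c+d)$, so

$$E\{R(D-V)\}=\frac{E(D-V)}{c+d}=0.$$

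The variable $R$ is bounded, has constant sign, and is bounded away from zero. The same holds for $r(y)=E(R\mid Y=y)$, and

$$Er(Y)=\lambda,\qquad E\{r(Y)D\}=E(RV)=1-c\lambda,\qquad E\log|r(Y)|\ge-E\log|c+V|.$$

The last relation is Jensen's inequality. Substituting into (5) and dropping the nonnegative divergence gives (6).

Part 1, including attainment, follows from (6) and Theorem 1.

For part 2, take $c>0$. Then $\lambda>0$ and $\theta(c)\le1=\theta_{11}$, so $I\ge j(c)$. As $c\downarrow0$, $\lambda\to\infty$ and $j(c)\to d-1-\log d$, which is infinite if $d=0$. If $d>0$, take a weak limit point of $Q_c$ as $c\downarrow0$. It has the same marginals. It gives mass one to the closed set $\{x\le y\}$, because $\theta(c)\to1$. By lower semicontinuity its mutual information is at most $d-1-\log d$. It therefore has no ties, and attains the bound.

For part 3, take $c<-d$. Then $\lambda<0$ and $\theta(c)\ge d\ge\theta_{11}$, so again $I\ge j(c)$. As $c\uparrow-d$, the term $-(1+c)\log|c+d|$ in (3) tends to infinity, while the other terms stay bounded. □

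*Proof of Lemma 4.* For $x,y\in(0,1)$,

$$\psi(x,y)=\tfrac12+(y-x)+s(y-x). \tag{7}$$

Write $f=1+w$ and $g=1-w$, where $\int w=0$. Under $Q_\perp$, the variable $T=Y-X\pmod1$ has density

$$\int_0^1f(x)g(x+t)\,dx=1-\int_0^1w(x)w(x+t)\,dx.$$

This is even in $t$ and $s$ is odd, so $S$ is symmetric under $Q_\perp$ and $E_\perp S=0$. Subtracting the expectations of (7) under $Q$ and $Q_\perp$ gives $E_QS=\theta_{11}-\theta_{12}$.

Let $\|t\|$ denote the distance from $t$ to the nearest integer. For $\tau\in[0,\frac12]$ and $\ell=\frac12-\tau$, we have $(|S|-\tau)_+=(\ell-\|T\|)_+$ almost surely under $Q_\perp$. Moreover, $(\ell-\|y-x\|)_+$ is the measure of the set of $u$ for which the arc $[u,u+\ell]$ contains both $x$ and $y$. Hence

$$\int(|z|-\tau)_+\,d\mathcal U(z)-E_\perp(|S|-\tau)_+=\int_0^1\left(\int_u^{u+\ell}w\right)^2du\ge0.$$

By symmetry, only the even part of $h$ matters. That part is convex. Up to a constant, it is a uniform limit of nonnegative combinations of the functions $(|z|-\tau)_+$. □

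*Proof of Corollary 5.* By Theorem 3 it suffices to bound the mean $\mu$ of a law $\nu$ in terms of its divergence from $\mathcal U$. Since

$$\int e^{tz}\,d\mathcal U(z)=\frac{\sinh(t/2)}{t/2}\le e^{t^2/24},$$

we have $\mathrm{KL}(\nu\|\mathcal U)\ge\sup_t(t\mu-t^2/24)=6\mu^2$. The Cauchy–Schwarz inequality gives $\chi^2(\nu\|\mathcal U)\ge12\mu^2$. The densities $1+\varepsilon z$, with $\varepsilon\to0$, show that both constants are optimal.

Within total variation distance $\beta$ of $\mathcal U$, the mean is maximized by moving the mass of $[-\frac12,-\frac12+\beta]$ to $\frac12$. This gives $\mu=\beta-\beta^2/2$. Moving the mass to a point just below $\frac12$ and using (2) shows optimality. □

*Proof of Theorem 6.* By reflection it suffices to consider $\theta_{11}-\theta_{12}$.

*Upper bounds.* If $\rho_{\max}\le\rho$, then

$$|(E_Q-E_\perp)\,u(X)v(Y)|\le\rho\,\|u\|_{L^2(F)}\|v\|_{L^2(G)}. \tag{8}$$

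This also holds for complex $u$ and $v$: multiply $u$ by a phase to make the covariance real, separate real and imaginary parts, and apply Cauchy–Schwarz.

Let $\alpha=\pi/\rho$, and put $h(t)=s(t)+e^{\alpha t}/(e^\alpha-1)$ on $(0,1)$. The jumps of the two terms at the integers cancel, so $h$ extends to a continuous periodic function with $h\ge s$. By Lemma 4,

$$E_\perp\{h(Y-X)-S\}=E_\perp\frac{e^{\alpha(1/2-S)}}{e^\alpha-1}\le\frac1\alpha=\frac\rho\pi. \tag{9}$$

The Fourier coefficients of $h$ are $\hat h(0)=1/\alpha$ and $\hat h(k)=(2\pi ik)^{-1}+(\alpha-2\pi ik)^{-1}$ for $k\neq0$. Thus

$$\sum_{k\ne0}|\hat h(k)|=\frac{\sigma(\rho)}\pi,\qquad\text{where}\quad\sigma(\rho)=\sum_{k\ge1}\frac1{k\sqrt{1+4\rho^2k^2}}.$$

Subtracting $\sum_{k\le1/(2\rho)}1/k$ from $\sigma(\rho)$ leaves a Riemann sum for

$$\int_0^\infty\left(\frac1{x\sqrt{1+x^2}}-\frac{1\{x\le1\}}x\right)dx=\log2.$$

Hence $\sigma(\rho)=\log(1/\rho)+\gamma+o(1)$.

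Partition $(0,1)$ into $n$ equal intervals $C_1,\dots,C_n$. Let $S^+=h(Y-X)$ if $X$ and $Y$ lie in the same interval, and $S^+=S$ otherwise. Then $S\le S^+\le h(Y-X)$, so (9) gives

$$\theta_{11}-\theta_{12}\le E_QS^+\le(E_Q-E_\perp)S^++\rho/\pi.$$

On each $C_j\times C_j$, expand $h$ in its Fourier series and apply (8) to $1_{C_j}(x)e^{-2\pi ikx}$ and $1_{C_j}(y)e^{2\pi iky}$. The terms with $k\ne0$ contribute at most $\rho B_n\sigma(\rho)/\pi$, where

$$B_n=\sum_j\sqrt{F(C_j)G(C_j)}.$$

The terms with $k=0$ contribute at most $\rho/\pi$. On $C_i\times C_j$ with $i\ne j$, we have $S=\pm\frac12+X-Y$, so by (8) these rectangles contribute $O_n(\rho)$.

For $n=1$ the last two contributions vanish and $B_1=1$. This proves (4) and its asymptotic form. For part 2, let $\rho\to0$ and then $n\to\infty$. The averages of $f$ and $g$ over the intervals converge to $f$ and $g$ in $L^1$, so $B_n\to B$.

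*Lower bound in part 1.* For small $\rho$, let $K=\lfloor\pi/(2\rho)\rfloor\ge2$. Let $F$ be uniform on $\{0,\dots,K-1\}$ and $G$ uniform on $\{\frac12,\dots,K-\frac12\}$. Define

$$\frac{dQ}{dQ_\perp}(x,y)=1+\rho\cot\frac{\pi(y-x)}K=1-i\rho\sum_{k=1}^{K-1}e^{2\pi ik(y-x)/K}.$$

This is nonnegative because $\rho\le\tan(\pi/2K)$. The exponentials are orthonormal with mean zero under each marginal. So $Q$ has marginals $F,G$ and $\rho_{\max}=\rho$.

With $t_j=(j+\frac12)/K$, summing a differentiated geometric series gives

$$\frac1K\sum_{j=0}^{K-1}\left(\tfrac12-t_j\right)e^{2\pi ikt_j}=\frac i{2K\sin(\pi k/K)}.$$

Applying (7) with the difference $(y-x)/K$, we obtain

$$\theta_{11}-\theta_{12}=\frac\rho{2K}\sum_{k=1}^{K-1}\frac1{\sin(\pi k/K)}=\frac\rho\pi\left(\log\frac{2K}\pi+\gamma+o(1)\right).$$

The last step holds because $\csc(\pi x)-1/(\pi x)-1/(\pi(1-x))$ extends continuously to $[0,1]$ and has integral $(2/\pi)\log(2/\pi)$. Since $2K/\pi\sim1/\rho$, the bound follows.

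*Lower bound in part 2.* Fix $\varepsilon>0$, and let $A=\{\min(f,g)\ge\varepsilon\}$ and $K=\lfloor\varepsilon/(8\rho)\rfloor$. Put

$$\omega(t)=2\sum_{k=1}^{K-1}\sin2\pi kt+\sin2\pi Kt=(1-\cos2\pi Kt)\cot\pi t.$$

Let $\zeta(x,y)=\omega(y-x)/\sqrt{f(x)g(y)}$ on $A\times A$, and $\zeta=0$ elsewhere. The Fourier coefficients of $\omega$ have modulus at most one, so

$$|E_\perp\{\zeta(X,Y)u(X)v(Y)\}|\le\|u\|_{L^2(F)}\|v\|_{L^2(G)}. \tag{10}$$

Let $\zeta^\circ=\zeta-E_\perp(\zeta\mid X)-E_\perp(\zeta\mid Y)+E_\perp\zeta$. Then $|\zeta^\circ|\le8K/\varepsilon\le1/\rho$. Hence $Q=(1+\rho\zeta^\circ)Q_\perp$ is a probability law with marginals $F,G$, and $\rho_{\max}\le\rho$ by (10).

By Lemma 4, the gap for this law is $\rho E_\perp(\zeta^\circ S)$. Moving the centering from $\zeta$ to $S$ and using (10) shows that $E_\perp(\zeta^\circ S)$ differs by at most one from

$$E_\perp(\zeta S)=\int_0^1\omega(t)s(t)m(t)\,dt,\qquad m(t)=\int_0^1(1_A\sqrt f)(x)\,(1_A\sqrt g)(x+t)\,dx.$$

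The function $m$ is continuous and periodic. The product $\omega s$ is nonnegative, and it is bounded uniformly in $K$ outside any neighborhood of the integers. Its integral is

$$\sum_{k<K}\frac1{\pi k}+\frac1{2\pi K}\sim\frac{\log K}\pi.$$

Therefore $E_\perp(\zeta S)=(m(0)+o(1))\pi^{-1}\log(1/\rho)$. Finally, $m(0)=\int_A\sqrt{fg}\to B$ as $\varepsilon\to0$. □

*Proof of Proposition 7.* Passing to standard form preserves the hypotheses and both informations. Let $F_Z$ and $G_Z$ be the conditional laws given $Z$. Then

$$\theta_{11}-\theta_{12}=E\iint\psi\,d(F_Z-F)\,d(G_Z-G).$$

For $x<x'$, the difference $\psi(x,y)-\psi(x',y)$ lies in $[0,1]$. So every contrast $\psi(x,y)-\psi(x',y)-\psi(x,y')+\psi(x',y')$ lies in $[-1,1]$. By the Jordan decompositions, the double integral is at most the product of the two total variation distances in absolute value. Pinsker's inequality and Cauchy–Schwarz give the constant $\frac12$.

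For optimality, let $Z$ be a fair sign, let $X\in\{0,2\}$ and $Y\in\{1,3\}$, and take

$$P(X=0\mid Z)=P(Y=1\mid Z)=\tfrac12+\varepsilon Z.$$

The gap is $\varepsilon^2$, and both informations are $2\varepsilon^2+O(\varepsilon^4)$.

Now let $F=G$, so both are uniform. The Lebedev–Milin inequality (see [14]) states that a real trigonometric polynomial $h$ with mean zero satisfies

$$\log\int_0^1e^h\le\sum_{k\ge1}k|\hat h(k)|^2.$$

For a density $u$, take $\hat h(k)=\hat u(k)/|k|$ for $0<|k|\le n$ in the inequality $\int u\log u\ge\int uh-\log\int e^h$. Letting $n\to\infty$ gives

$$\sum_{k\ge1}\frac{|\hat u(k)|^2}k\le\int u\log u.$$

Let $u_Z$ and $v_Z$ be the conditional densities of $X$ and $Y$. The Fourier series of $s$ converges boundedly, so Lemma 4 and Cauchy–Schwarz give

$$|\theta_{11}-\theta_{12}|=|E_QS|\le E\sum_{k\ge1}\frac{|\hat u_Z(k)||\hat v_Z(k)|}{\pi k}\le\frac1\pi\sqrt{I(Z;X)\,I(Z;Y)}.$$

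For optimality, take $Z$ uniform on $(0,1)$, with $u_Z(x)=1+\varepsilon\cos2\pi(x-Z)$ and $v_Z(y)=1+\varepsilon\sin2\pi(y-Z)$. The gap is $\varepsilon^2/(4\pi)$, and both informations are $\varepsilon^2/4+O(\varepsilon^4)$. □
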